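\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,algorithm,algorithmic,url}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Fset}{\mathbb{F}}
\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\fmin}{f_{\min}}
\newcommand{\fmax}{f_{\max}}
\newcommand{\emin}{e_{\min}}
\newcommand{\emax}{e_{\max}}
\newcommand{\rup}{\mathord{\uparrow}}
\newcommand{\rdown}{\mathord{\downarrow}}
\newcommand{\rnear}{\mathrm{n}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\dig}{dig}

\title{Optimal Filtering of IEEE~754 Multiplication and Division
Constraints: Algorithms and Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Verification tools reason about a floating-point constraint
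$x=y\boxcircle z$ by narrowing the intervals attached to its variables.
A filter is \emph{optimal} if every bound it returns belongs to a solution.
Efficient optimal filters are known for addition and for multiplication of
normal binary numbers. We treat multiplication and division in any fixed
radix, with subnormal numbers, signed zeros, infinities and any set of
rounding modes. The precision $p$ is part of the input. For division we give
an optimal filter that runs in polynomial time. For multiplication we give one
that runs in polynomial time when the finite nonzero operands have
$\Omega(p)$ significant digits, and within a factor
$\exp(O((p\log p)^{2/3}))$ of polynomial time on all inputs. Some restriction
is necessary. Deciding whether a single binary multiplication with a subnormal
operand has a solution is NP-hard under randomized reductions, even if that
operand has at least $p^{1-\varepsilon}$ significant bits. This holds for every
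set of rounding modes that omits upward or downward rounding; for the other
sets, binary multiplication has a polynomial-time optimal filter.
\end{abstract}

\section{Introduction}

An interval solver for floating-point constraints must never discard a
solution, and it should discard as much else as it can. Bagnara, Bagnara,
Biselli, Chiari and Gori~\cite{BBBCG} address the first requirement for the
four basic operations of IEEE~754~\cite{IEEE}, even when the rounding mode is
only known to lie in a given set. Their inverse projections are not optimal,
and they leave optimal filtering as an open problem. Three things make it
difficult:
\begin{enumerate}
\item an operand value that satisfies the relevant real inequalities may have
no floating-point partner;
\item such values can form runs of length exponential in the precision, so
they cannot be removed one at a time;
\item a subnormal operand has fewer digits than the result, which makes the
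pattern of these runs more complicated.
\end{enumerate}
In this paper we overcome the first two difficulties for multiplication and
division. The third is harmless for division, but for multiplication it makes
the problem NP-hard under randomized reductions.

\subsection{Constraint Propagation}

A solver applies its filters repeatedly until no interval changes. With
filters that are not optimal, this can be slow even for one constraint.

\begin{example}\label{ex:slow}
Take a binary format with $p\ge3$, put $\epsilon=2^{1-p}$, and consider
$x=y\boxslash z$, rounded to nearest, with $x=1-\epsilon/2$ and $y,z\in[1,2]$.
The constraint says that $1-3\epsilon/4<y/z<1-\epsilon/4$. Its solutions are
the pairs with $y=z-\epsilon$ and $z>4/3$. Suppose we solve the two real
inequalities for one operand at a time and round inwards, which is how the
inverse projections of~\cite{BBBCG} are derived. A lower bound $y_\ell$ gives
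$z_\ell=y_\ell+\epsilon$, and this raises $y_\ell$ to at most $z_\ell$.
Reaching $4/3$ takes about $2^{p-1}/3$ rounds, more than $10^{15}$ in double
precision.
\end{example}

\subsection{Related Work}

\subsubsection{Filtering Algorithms}

The filters of~\cite{BBBCG} extend those of Botella, Gotlieb and
Michel~\cite{BGM}. They can be combined with the maximum-ULP filters
of~\cite{MM,BCGG}, which gain precision in some cases. Optimal bounds for
addition, and hence for subtraction, were obtained by Gallois-Wong, Boldo and
Cuoq~\cite{GBC} and by Andrlon, Schachte, S{\o}ndergaard and
Stuckey~\cite{ASSS}. The latter paper allows any radix and rounding mode, so we
do not revisit these operations.

The work closest to ours is by Andrlon~\cite{And}. He reduces a multiplication
constraint to a constant number of searches for floating-point factors, and
performs the search at about the cost of one multiplication for normal factors
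of normal numbers in radix~2. In that case his algorithm is faster than ours.
Our results on multiplication add subnormal numbers and other radices,
including radix~10. We are not aware of an earlier polynomial-time optimal
filter for division, or of a hardness result for a single floating-point
multiplication. Bordeaux et al.~\cite{BKNV} prove hardness for a different
task, that of finding fixed points of bound propagation in systems of integer
constraints.

\subsubsection{Methods}

Searching a range of floating-point numbers through local polynomial
approximations is familiar from the table maker's dilemma~\cite{LMT,SLZ}. Our
analysis uses the bilinear method of Vinogradov and Korobov
(see~\cite[Ch.~VI]{Kar} and~\cite[\S8.5]{IK}). For fixed degree,
Lemma~\ref{lem:inverse} is a known form of Weyl's inequality
(compare~\cite[Prop.~4.3]{GT}); we prove it because we need the dependence on
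the degree.

For hardness, the central step is to encode a sum of periodic functions in the
significand of one floating-point number. The auxiliary problem that we encode
is treated with known ideas. These are the quadratic congruences of Manders
and Adleman~\cite{MA}, the products of small primes used in lattice
problems~\cite{Ajt,Mic}, their polynomial analogue in Reed--Solomon
decoding~\cite{CW}, and Linnik's use of the large sieve in place of the Riemann
hypothesis.

\subsection{Contribution}

The radix $\beta\ge2$ is fixed, and constants may depend on it. The input
consists of a format, with precision $p$ and maximum exponent $\emax$, a
nonempty set $S$ of rounding modes, and intervals $X,Y,Z$ for $x,y,z$. We write
$\poly$ for a polynomial in $p$ and $\log\emax$, that is, in the length of the
input.

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}
\item[(a)] Division constraints $x=y\boxslash_S z$ have an optimal filter that
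runs in time $\poly$.
\item[(b)] Multiplication constraints $x=y\boxdot_S z$ have an optimal filter
that runs in time
\[
 \min\Bigl\{\exp\bigl(O(\kappa^4\log^2(2\kappa))\bigr),\;
 \exp\bigl(O((p\log p)^{2/3})\bigr)\Bigr\}\cdot\poly .
\]
Here $\kappa=p/d$, where $d$ is the least number of significant digits of a
finite nonzero element of $Y\cup Z$ (and $d=p$ if there is none). If $\beta=2$
and $S$ contains both downward and upward rounding, the time is $\poly$ on all
inputs.
\item[(c)] Let $\beta=2$. Fix $\varepsilon\in(0,1)$ and a nonempty set $S$ that
does not contain both downward and upward rounding. Deciding whether
$x=y\boxdot_S z$ has a solution is NP-hard under randomized reductions. This
holds even if $X$ is a single normal number, $Y$ consists of subnormal numbers
with at least $p^{1-\varepsilon}$ significant bits, and $Z$ consists of normal
numbers. Hence there is no polynomial-time optimal filter for this $S$ unless
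$\mathrm{NP}=\mathrm{RP}$.
\end{enumerate}
\end{theorem}

The filters are deterministic, and the theorem uses no unproved hypothesis. By
(b) and (c), multiplication is tractable with $cp$ significant digits for every
fixed $c>0$, and hard with $p^{1-\varepsilon}$. If the Dirichlet $L$-functions
have a common zero-free half-plane $\operatorname{Re}s>1-\delta$, the problem
in (c) is also NP-complete under deterministic reductions
(Theorem~\ref{thm:det}).

\subsection{Plan of the Paper}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:round} turns
floating-point constraints into problems on integers.
Section~\ref{sec:prop} gives the filters and proves parts (a) and (b) of
Theorem~\ref{thm:main}. Section~\ref{sec:hard} proves part (c), and
Section~\ref{sec:concl} discusses what remains open. Three number-theoretic
lemmas are proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

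\begin{definition}[Floating-point numbers]
A format is given by integers $p\ge2$ and $\emax\ge1$. Put $\emin=1-\emax$. The
positive finite numbers of the format are the numbers $a\beta^e$ with integers
$1\le a<\beta^p$ and $\emin+1-p\le e\le\emax+1-p$. The least is
$\fmin=\beta^{\emin+1-p}$ and the greatest is denoted by $\fmax$. The set
$\Fset$ consists of these numbers, their negatives, $\pm0$ and $\pm\infty$. It
is ordered numerically, with $-0$ before $+0$, and floating-point intervals
refer to this order. A finite nonzero $y\in\Fset$ has
\[
 \dig(y)=\min\bigl\{p,\;1+\lfloor\log_\beta(|y|/\fmin)\rfloor\bigr\}
\]
\emph{significant digits}. It is \emph{normal} if $\dig(y)=p$ and
\emph{subnormal} otherwise.
\end{definition}

As in~\cite{BBBCG}, intervals contain no NaNs. Each positive finite $y$ is
uniquely of the form $a\beta^e$ where the integer $a$ has exactly $\dig(y)$
digits. If $y$ is subnormal, then $\beta^e=\fmin$.

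\begin{definition}[Rounding]
The modes $\rdown,\rup,0,\rnear$ round downward, upward, toward zero and to
nearest, with overflow and underflow treated as in IEEE~754. Ties may be broken
by any fixed rule that ignores the sign and is computable in polynomial time,
such as ties-to-even. We write $[\xi]_r$ for the rounding of a nonzero real
$\xi$ in mode $r$.
\end{definition}

The symbol $\boxcircle$ stands for floating-point multiplication $\boxdot$ or
division $\boxslash$, and $\circ$ for the corresponding real operation.

\begin{definition}[Solutions and optimal filters]
A \emph{solution} of $x=y\boxcircle_S z$ is a triple
$(x,y,z)\in X\times Y\times Z$ with $x=y\boxcircle_r z$ for some $r\in S$. The
constraint is \emph{feasible} if it has a solution. An \emph{optimal filter}
returns, for each variable, the smallest interval that contains all values of
that variable in solutions.
\end{definition}

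The intervals returned for $y$ and $z$ are the optimal inverse projections. For
$x$ we ask for more than the direct projections of~\cite{BBBCG}, which
intersect $X$ with the hull of all results and so may keep an unattained end
of~$X$.

\section{From Rounding Modes to Integer Problems}\label{sec:round}

\subsection{Preimages of Intervals}

All the modes in $S$ can be accounted for by one real interval.

\begin{proposition}\label{prop:pre}
Let $X\subseteq[+0,+\infty]$ be a nonempty floating-point interval. Then
\[
 I=\{\xi>0 : [\xi]_r\in X\text{ for some }r\in S\}
\]
is an interval, computable in time $\poly$. If it is nonempty, each of its ends
$u\le v$ is $0$, $\infty$, or of the form $n\beta^e/2$ with integers $e$ and
$1\le n\le2\beta^p$. If $0<u$ and $v<\infty$, then
\begin{equation}\label{eq:width}
 v-u\ge\max\{\fmin,\;\beta^{-p}v\},
\end{equation}
and if moreover $\rdown,\rup\in S$, then $v-u>2\beta^{-p}u$.
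\end{proposition}

\begin{proof}
Let $G$ consist of $0$, the positive finite numbers and $\beta^{\emax+1}$.
Rounding is monotone, so each mode contributes an interval. Its finite ends are
elements of $G$ or midpoints of consecutive elements, and can be read off from
the ends of $X$. If $X=\{+0\}$ these intervals are initial segments of
$(0,\infty)$, and if $X=\{+\infty\}$ they are final segments. Otherwise they
all contain the positive finite elements of $X$. In each case their union is an
interval.

Let $0<u$ and $v<\infty$. Then $x=\max X$ is positive and finite. Let
$x^-<x<x^+$ be its neighbours in $G$. Consecutive elements $\xi<\xi'$ of $G$
satisfy $\xi'-\xi\ge\max\{\fmin,\beta^{-p}\xi'\}$. Depending on the mode that
determines $v$, the set $I$ contains one of
\[
 (x,x^+),\qquad (x^-,x),\qquad \bigl((x^-+x)/2,\;(x+x^+)/2\bigr),
\]
with upper end $v$. This gives~\eqref{eq:width}. If $\rdown,\rup\in S$, then
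$I\supseteq(x^-,x^+)$, so $v-u\ge\beta^{-p}(x+x^+)>2\beta^{-p}u$.
\end{proof}

\subsection{Eliminating Signs and Exponents}

A \emph{cell} consists of integer intervals $[a_1,a_2]$ and $[b_1,b_2]$ and a
nonempty real interval $J$ whose ends are rationals of $O(p)$ digits. The
elements of $[a_1,a_2]$ are positive and all have the same number $d_a\le p$ of
digits; likewise for $[b_1,b_2]$, with $d_b$. The cell is \emph{feasible} if
$a\circ b\in J$ for some $a\in[a_1,a_2]$ and $b\in[b_1,b_2]$.

\begin{proposition}\label{prop:cells}
The feasibility of $x=y\boxcircle_S z$ reduces in time $\poly$ to that of
$O(p^3)$ cells, in which $d_a$ and $d_b$ are values of $\dig$ on $Y$ and $Z$.
\end{proposition}

\begin{proof}
Split $Y$ and $Z$ into six classes: the two infinities, the two zeros, and the
finite nonzero numbers of either sign. If one operand is a zero or an infinity,
the result depends only on the two classes, so one evaluation settles that
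pair. For the other pairs the sign of the result is known. We keep the part of
$X$ with that sign and pass to absolute values, exchanging $\rdown$ and $\rup$
if the sign is negative. The question becomes whether $y\circ z\in I$ for
positive finite $y\in Y$ and $z\in Z$, with $I$ as in
Proposition~\ref{prop:pre}.

The positive finite elements of an interval form at most $p+2$ families
$\{a\beta^e : a_1\le a\le a_2,\ e_1\le e\le e_2\}$. There is one for each
subnormal digit count, one for each of the two extreme normal exponents, and
one for all normal exponents in between. For a pair of families,
$y\circ z=(a\circ b)\beta^s$, where $s$ ranges over an integer interval
independently of $a$ and $b$. As $\beta^{-p}<a\circ b<\beta^{2p}$, we must
decide whether $a\circ b$ lies in
\begin{equation}\label{eq:clip}
 J=\beta^{-s}I\cap[\beta^{-p},\beta^{2p}]
\end{equation}
for some $s$. Only $O(p)$ values of $s$ place an end of $\beta^{-s}I$ in
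$[\beta^{-p},\beta^{2p}]$. The other values form at most three intervals, found
by comparing exponents. On each of these $J$ is always empty or always equal to
$[\beta^{-p},\beta^{2p}]$. So $O(p)$ cells suffice for each pair of families.
\end{proof}

\section{Optimal Propagation}\label{sec:prop}

\subsection{From Feasibility to Optimal Bounds}

Algorithm~\ref{alg:filter} turns a feasibility test into an optimal filter.

\begin{algorithm}[ht]
\caption{Optimal filter.}\label{alg:filter}
\begin{algorithmic}[1]
\REQUIRE a constraint $x=y\boxcircle_S z$ with intervals $X,Y,Z$.
\ENSURE $X'\times Y'\times Z'$ is the smallest box containing all solutions.
\STATE if the constraint is infeasible, return three empty intervals;
\FOR{each variable $w$, with interval $W$}
\STATE find by bisection the least $\ell$ such that some solution has
$w\in W\cap[-\infty,\ell]$;
\STATE find by bisection the greatest $u$ such that some solution has
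$w\in W\cap[u,+\infty]$;
\STATE $W':=[\ell,u]$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

The predicates being bisected are monotone, so the postcondition holds.
Bisection on positions in the order of $\Fset$ takes $O(p+\log\emax)$ tests.
Each test is made on subintervals of $X,Y,Z$, so $\kappa$ does not increase. It
therefore suffices to decide the cells of Proposition~\ref{prop:cells} within
the time bounds of Theorem~\ref{thm:main}.

\subsection{Division}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Since $b>0$, the condition $a/b\in J$ is a pair of linear inequalities in $a$
and $b$. After denominators are cleared, a strict inequality between integers
can be replaced by a weak one. A cell is thus a system of six linear
inequalities in two integer variables, with coefficients of $O(p)$ digits.
Such systems, in any fixed number of variables, are decidable in polynomial
time~\cite{Len}.
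\end{proof}

\subsection{Multiplication}

Given $J$, call a positive integer $a$ a \emph{hit} if $J$ contains a multiple
of $a$, and a \emph{miss} otherwise. Let $U\le V$ be the ends of $J$.

\begin{proposition}\label{prop:search}
In time $\poly$, a multiplication cell of Proposition~\ref{prop:cells} can be
either decided or reduced to the question whether an interval $[a_1,a_2]$
contains a hit, where $a_1$ has $\min\{d_a,d_b\}$ digits and
\begin{equation}\label{eq:H}
 a_1\le a_2<\beta a_1,\qquad a_2^2/\beta\le U\le\beta^{2p},\qquad
 V-U\ge a_2/\beta .
\end{equation}
If $\beta=2$ and $\rdown,\rup\in S$, it can be decided in time $\poly$.
\end{proposition}

\begin{proof}
By symmetry let $d_a\le d_b$. A few divisions decide whether $ab_1\in J$ or
$ab_2\in J$ for some $a\in[a_1,a_2]$. Suppose not. Then in any solution $ab_1$
lies below $J$ and $ab_2$ lies above $J$. Shrink $[a_1,a_2]$ to the integers
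with these two properties; if none remains, the cell is infeasible. For the
remaining $a$, any integer $b$ with $ab\in J$ lies in $[b_1,b_2]$. So the cell
is feasible exactly when $[a_1,a_2]$ contains a hit.

We have $1\le a_2b_1\le U\le V\le a_1b_2<\beta^{2p}$. Hence nothing was cut off
in~\eqref{eq:clip}, and~\eqref{eq:width} applies. Also $b_1\ge a_2/\beta$, so
$U\ge a_2^2/\beta$. If $d_b=p$, then
$V-U\ge\beta^{-p}a_2b_1\ge a_2/\beta$. Otherwise both operands are subnormal,
$\beta^s=\fmin^2$, and $V-U\ge1/\fmin\ge\beta^{p-1}>a_2$. This
proves~\eqref{eq:H}.

If $\beta=2$ and $\rdown,\rup\in S$, then for $d_b=p$ we get
$V-U>2^{1-p}U\ge a_2$. So $V-U>a_2$ in both cases, and every $a\in[a_1,a_2]$ is
a hit.
\end{proof}

\paragraph{Polynomials modulo one.}
Say that a family of reals \emph{leaves a gap} if its residues modulo~$1$ avoid
an open arc of length $1/(2\beta)$. The next two lemmas say that a polynomial
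whose values leave a gap has nearly rational coefficients. They are proved in
Appendix~\ref{app:weyl}. In both, $k\ge2$ and $P(t)=\sum_{j=0}^k\gamma_jt^j$ is
a real polynomial.

\begin{lemma}\label{lem:vin}
There is a constant $C_0$ with the following property. Put
$\Gamma_k=\exp(C_0k^4\log^2k)$. Let $H\ge3$ be an integer, and suppose that the
values $P(mn)$, for integers $1\le m,n\le H$, leave a gap. Then there is an
integer $1\le\nu\le C_0$ such that
\[
 q_1\cdots q_k\le\Gamma_kH^{1/8}
\]
whenever $r_j/q_j$ are reduced fractions with $1\le q_j\le H^j$ and
$|\nu\gamma_j-r_j/q_j|\le q_j^{-2}$ for $1\le j\le k$.
\end{lemma}

Put $Q_k=2^{C_1k^4\lceil\log_2k\rceil^2}$, where the integer constant $C_1$ is
so large that $Q_k\ge\max\{(C_0\Gamma_k)^2,\,2^k,\,8\beta\}$ for all $k\ge2$.

\begin{lemma}\label{lem:inverse}
Let $Q=Q_k$, and let $L\ge Q^8$ be an integer. If $P(1),\dots,P(L)$ leave a
gap, there are integers $1\le q\le Q$, $r_1,\dots,r_k$ and $g$ such that
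\[
 \frac{L}{2Q^8}<g\le L\qquad\text{and}\qquad
 \sum_{j=1}^k\Bigl|\gamma_j-\frac{r_j}{q}\Bigr|\,g^j\le1 .
\]
\end{lemma}

\paragraph{Jumping over misses.}
Assume~\eqref{eq:H}. If $a_1<\max\{256\beta,C_0\}$ there are only $O(1)$
candidates, so assume the contrary. Put
\[
 \sigma=\frac{\log U}{\log a_1}\ge1,\qquad k=\lceil4\sigma\rceil,\qquad Q=Q_k .
\]
For $a\in[a_1,a_2]$, the Taylor polynomial of degree $k$ of $t\mapsto U/(a+t)$
is
\[
 P_a(t)=\sum_{j=0}^k\alpha_jt^j,\qquad \alpha_j=(-1)^jU/a^{j+1}.
\]

\begin{lemma}\label{lem:taylor}
If $|t|\le a^{3/4}$, then $|U/(a+t)-P_a(t)|\le1/(4\beta)$. The values $P_a(t)$,
for those $t$ in this range such that $a+t$ is a miss in $[a_1,a_2]$, leave a
gap.
\end{lemma}

\begin{proof}
The difference equals $(-t/a)^{k+1}U/(a+t)$. Since $|t|\le a/2$ and
$U\le a^{k/4}$, its absolute value is at most $2/a\le1/(4\beta)$. If
$a'\in[a_1,a_2]$ and $U/a'\in(b-1/\beta,b)$ for an integer $b$, then
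$U<a'b<U+a'/\beta\le V$, so $a'$ is a hit. The stated values therefore avoid
the arc $(-3/(4\beta),-1/(4\beta))$.
\end{proof}

Where the coefficients of $P_a$ are nearly rational, a whole window can be
tested exactly.

\begin{lemma}\label{lem:window}
Let $Q\le a$. Suppose we are given integers $1\le q\le Q$ and
$0\le g\le a^{3/4}$ such that
\begin{equation}\label{eq:window}
 \sum_{j=1}^k|\alpha_j-r_j/q|\,g^j\le1,
\end{equation}
where $r_j$ is an integer nearest to $q\alpha_j$. Then time $Q^2\cdot\poly$
suffices to decide whether $[a,\min\{a+g,a_2\}]$ contains a hit.
\end{lemma}

\begin{proof}
Put $R(t)=\sum_{j=1}^kr_jt^j$. By Lemma~\ref{lem:taylor}
and~\eqref{eq:window}, we have $|U/(a+t)-U/a-R(t)/q|\le2$ for $0\le t\le g$. If
$a+t$ is a hit, the least $b$ with $(a+t)b\in J$ satisfies
$0\le b-U/(a+t)\le1$. Then the integer $c=qb-R(t)$ satisfies
$|c-qU/a|\le3q$. So $a+t$ is a hit exactly when, for one of at most $6q+1$
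integers $c$,
\[
 (a+t)(R(t)+c)\in qJ\qquad\text{and}\qquad q\mid R(t)+c .
\]
Fix $c$. The first condition depends on the signs of two polynomials in $t$, of
degree at most $k+1=O(p)$ and with rational coefficients of polynomial length.
Its integer solutions in the window form $O(k)$ intervals, which Sturm
sequences and bisection find in polynomial time. The second condition has
period $q$, so it suffices to try the first $q$ integers of each interval.
\end{proof}

Algorithm~\ref{alg:jump} always takes the longest available window. The point
is that a long run of misses behind $a$ guarantees a long window ahead of it.

\begin{algorithm}[ht]
\caption{Search for a hit.}\label{alg:jump}
\begin{algorithmic}[1]
\REQUIRE $a_1,a_2,J$ satisfying~\eqref{eq:H}, with
$a_1\ge\max\{256\beta,C_0\}$.
\ENSURE the result is \emph{true} if and only if $[a_1,a_2]$ contains a hit.
\STATE if $a_1\le Q^{36}$, test every element of $[a_1,a_2]$ and return the
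answer;
\STATE if $[a_1,\min\{a_1+Q^8-1,a_2\}]$ contains a hit, return \emph{true};
\STATE $a:=a_1+Q^8$;
\WHILE{$a\le a_2$}
\STATE for each $q\le Q$, find by bisection the largest integer
$g\in[0,a^{3/4}]$ satisfying~\eqref{eq:window};
\STATE keep a pair $(q,g)$ with $g$ largest;
\STATE if $[a,\min\{a+g,a_2\}]$ contains a hit (Lemma~\ref{lem:window}), return
\emph{true};
\STATE $a:=a+g+1$;
\ENDWHILE
\STATE return \emph{false};
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:jump}
Algorithm~\ref{alg:jump} is correct and runs in time
$\exp(O(\sigma^4\log^2(2\sigma)))\cdot\poly$.
\end{theorem}

\begin{proof}
Every test is exact and no candidate is skipped, so the answer is correct. The
first two lines, and each iteration of the loop, take time
$Q^{O(1)}\cdot\poly$. It remains to count iterations. Inside the loop
$a^{1/4}>Q^9$.

We first show that the chosen $g$ satisfies
\begin{equation}\label{eq:gup}
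 g\le\sqrt{\beta a}.
\end{equation}
Let $j\ge2$ be least with $|\alpha_j|\le a^{-1/4}$. Since $U\le a^{k/4}$, we
have $j\le k$. As $|q\alpha_j|<1/2$, we have $r_j=0$, and~\eqref{eq:window}
gives $g^j\le1/|\alpha_j|$. If $j=2$, then $|\alpha_2|\ge1/(\beta a)$
by~\eqref{eq:H}. If $j\ge3$, then $|\alpha_j|=|\alpha_{j-1}|/a>a^{-5/4}$, so
$g\le a^{5/12}$. Both cases give~\eqref{eq:gup}.

Now put $L=\min\{a-a_1,\lfloor a^{3/4}\rfloor\}\ge Q^8$. The integers
$a-1,\dots,a-L$ are misses. By Lemma~\ref{lem:taylor}, we may apply
Lemma~\ref{lem:inverse} to $P_a(-t)$. Replacing the numerators it provides by
nearest integers can only decrease the sum. Hence the chosen $g$ exceeds
$L/(2Q^8)$. Together with~\eqref{eq:gup} and $Q\ge8\beta$, this yields
\[
 L<2Q^8\sqrt{\beta a}<\lfloor a^{3/4}\rfloor ,
\]
so in fact $L=a-a_1$. Each iteration therefore multiplies $a-a_1$ by at least
$1+1/(2Q^8)$, and there are $O(Q^8p)$ iterations. Finally,
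$\log Q=O(\sigma^4\log^2(2\sigma))$.
\end{proof}

\paragraph{Short runs of misses.}
When $\sigma$ is large, testing candidates one by one can be faster.

\begin{proposition}\label{prop:run}
Let $\lambda=\log a_1$. Testing $a_1,a_1+1,\dots$ in turn finds a hit or
exhausts $[a_1,a_2]$ within
$\exp\bigl(O(\lambda/\sigma+\sigma\sqrt\lambda\log(2\sigma))\bigr)$ steps.
\end{proposition}

\begin{proof}
Write $a=a_1$, and put
$n=\lceil C_2(1+\sigma^2\log(2\sigma)/\sqrt\lambda)\rceil$ for a large constant
$C_2$. It suffices to bound the number of steps by $\exp(O(n\lambda/\sigma))$.
If $(n+2)/\sigma>1/4$, this holds because there are fewer than $\beta a$
candidates.

Otherwise put $H=\lceil a^{(n+2)/\sigma}\rceil$, so that $H\ge3$ and
$H^2\le4\sqrt a\le a^{3/4}$. Suppose that $a+1,\dots,a+H^2$ are all misses in
$[a_1,a_2]$. By Lemma~\ref{lem:taylor}, Lemma~\ref{lem:vin} applies to $P_a$
and gives some $\nu\le C_0\le a$. For $1\le i\le n$ the index
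$j=\lceil\sigma\rceil+i$ is at most $k$, and
\[
 a^{-i-2}<\nu|\alpha_j|\le a^{-i}.
\]
Take $q_j=\lfloor1/(\nu|\alpha_j|)\rfloor$ and $r_j=(-1)^j$. Then
$|\nu\alpha_j-r_j/q_j|\le q_j^{-2}$ and $a^i\le q_j\le a^{n+2}\le H^j$. For the
other indices take $q_j=1$. Lemma~\ref{lem:vin} gives
$a^{n(n+1)/2}\le\Gamma_ka$, whence
\[
 n^2\lambda/2\le\log\Gamma_k=O(\sigma^4\log^2(2\sigma)).
\]
This is false if $C_2$ is large enough. So at most $H^2+1$ steps are made.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The last assertion follows from Proposition~\ref{prop:search}. In general,
interleave Algorithm~\ref{alg:jump} with the scan of
Proposition~\ref{prop:run}, and stop when either one stops. The number $a_1$
has at least $\max\{d,2\}$ digits and $U\le\beta^{2p}$, so $\sigma\le4\kappa$.
Theorem~\ref{thm:jump} gives the first bound.

For the second, put $E=(p\log p)^{2/3}$ and note that $\sigma\lambda=O(p)$. If
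$\lambda\le E$, there are at most $\beta\exp(E)$ candidates. If $\lambda>E$,
then
\[
 \sigma\sqrt\lambda\log(2\sigma)=O(p\log p/\sqrt E)=O(E).
\]
The scan then takes $\exp(O(E))$ steps unless $\lambda/\sigma>E$. In that last
case $\sigma^2=O(p/E)$, so
$\sigma^4\log^2(2\sigma)=O(p^2\log^2p/E^2)=O(E)$, and Theorem~\ref{thm:jump}
applies.
\end{proof}

\section{Hardness of Multiplication with a Subnormal Operand}\label{sec:hard}

In this section $\beta=2$. A \emph{randomized reduction} is a randomized
polynomial-time map that always sends no-instances to no-instances, and sends
each yes-instance to a yes-instance with probability at least $1/5$.

Algorithm~\ref{alg:jump} uses the fact that $U/(a+t)$ is close to a polynomial
whose degree is of order $p/d$. We now show that $U$ can be chosen so that,
modulo~$1$, this polynomial encodes an instance of the following problem.

\begin{definition}[Score problem]
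The input is a set $\mathcal P$ of primes, a full table of nonnegative integers
$w_q(t)$ indexed by $t\bmod q^2$ for each $q\in\mathcal P$, and positive
integers $L,\theta$ in binary. The question is whether
$w(t)=\sum_{q\in\mathcal P}w_q(t)$ is at least $\theta$ for some integer
$0\le t<L$.
\end{definition}

Let (ZF) be the statement that, for some $\delta>0$, no $L$-function of a
nonprincipal real Dirichlet character vanishes in
$\operatorname{Re}s>1-\delta$. It follows from the generalized Riemann
hypothesis, and a recent preprint~\cite{OAI} asserts it with $\delta=1/8$. We
keep it as an explicit hypothesis. The next lemma is proved in
Appendix~\ref{app:score}.

\begin{lemma}\label{lem:score}
The score problem is NP-hard under randomized reductions. If \textup{(ZF)}
holds, it is NP-hard under deterministic many-one reductions.
\end{lemma}

\begin{theorem}\label{thm:encode}
Fix $S$ and $\varepsilon$ as in Theorem~\ref{thm:main}(c). The score problem
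reduces in deterministic polynomial time to the feasibility of
$x=y\boxdot_S z$, with $X,Y,Z$ restricted as stated there.
\end{theorem}

\begin{proof}
If $\rup\notin S$ we use a positive result. Otherwise $\rdown\notin S$, and we
negate the $X$ and $Z$ constructed below. In either case the modes of $S$ act
on the absolute value of the product as $\{\rdown\}$, $\{\rnear\}$ or
$\{\rdown,\rnear\}$. Accordingly let $(\eta,\omega)$ be $(0,1)$, $(1/2,1)$ or
$(1/2,3/2)$.

\emph{Step 1: from tables to a polynomial.}
Put $\Theta=\theta+\sum_q\max w_q$ and
\[
 G(t)=\frac{\theta-1/2-w(t)}{8\Theta}.
\]
Then $1/(16\Theta)\le|G(t)|\le1/8$, and $G(t)<0$ exactly when $w(t)\ge\theta$.
Let $i\ge1$ be least with $2^i\ge128\,\Theta|\mathcal P|$. Obtain $G'$ from $G$
by rounding each term $w_q(t)/(8\Theta)$ down to a multiple of $q^{-i}$. Then
$|G-G'|\le1/(128\Theta)$.

Let $T$ be the shift operator and $\Delta=T-1$. For a prime $q$ we have
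$\Delta^{q^2}\equiv T^{q^2}-1\pmod q$. So if $f\colon\Zset\to\Zset$ has period
$q^2$, then $\Delta^{q^2}f$ is $q$ times another such function, and
$\Delta^{iq^2}f$ is divisible by $q^i$. Let $k\ge4$ be the least even integer
with $k\ge iq^2$ for all $q\in\mathcal P$. Then $\Delta^jG'$ is integer-valued
for $j\ge k$. By Newton's formula, for all integers $t\ge0$,
\begin{equation}\label{eq:newton}
 G'(t)\equiv\sum_{j<k}\Delta^jG'(0)\binom tj
 \equiv\sum_{j<k}\gamma_jt^j\pmod1,
\end{equation}
with rationals $\gamma_j\in[0,1)$ computable in polynomial time. Set
$\gamma_k=0$.

\emph{Step 2: from the polynomial to a quotient.}
Let $B$ be the least power of two with $B\ge2^9(k+1)\Theta L^k$ and
$\log_2B\ge(k+1)^{\lceil1/\varepsilon\rceil}$. Put
\[
 K=B^4,\qquad a_0=7K/4+B .
\]
Then $a_0^2\equiv B^2\pmod K$, and hence $a_0^k\equiv0\pmod K$. Define $p$ as
the integer for which $\rho=\frac{15}{16}\,2^pK/a_0^k$ lies in $[2^9,2^{10})$.
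Let
\[
 U=\sum_{j=0}^kn_j(-a_0)^j,\qquad n_k=\lfloor\rho\rfloor,\qquad
 n_j=\lfloor\gamma_ja_0\rfloor+\delta_j\quad(j<k).
\]
Here $\delta_j=0$ for $j\ne0,2$, and the integers
$\delta_0,\delta_2\in[0,B^2)$ are chosen so that $U\equiv-\eta K\pmod K$. This
is possible because $\delta_0+\delta_2B^2$ runs through all residues
modulo~$K$.

The terms of $U$ with $j<k$ total at most $4a_0^k$ in absolute value. Hence
$|U-\frac{15}{16}2^pK|\le5a_0^k$, and $\rho\ge2^9$ gives
\begin{equation}\label{eq:size}
 0.92\cdot2^pK<U<0.95\cdot2^pK .
\end{equation}

Let $0\le t<L$ and $a=a_0+t$, so that $1.75K<a<1.8K$. Since
$-a_0\equiv t\pmod a$, we have $U\equiv\sum_jn_jt^j\pmod a$. Moreover
$|n_j-\gamma_ja|\le2B^2$ for every $j\le k$. Therefore
\[
 \Bigl|\sum_{j\le k}\frac{n_jt^j}{a}-\sum_{j\le k}\gamma_jt^j\Bigr|
 \le\frac{2(k+1)L^k}{B^2}\le\frac1{128\Theta}.
\]
By~\eqref{eq:newton}, $U/a$ is within $1/(64\Theta)$ of $G(t)$ modulo~$1$. As
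$1/8+1/64<1/7$, the fractional part of $U/a$ satisfies
\begin{equation}\label{eq:frac}
 \{U/a\}\in(0,1/7)\ \text{ if }w(t)<\theta,\qquad
 \{U/a\}\in(1/2,1)\ \text{ if }w(t)\ge\theta .
\end{equation}

\emph{Step 3: the constraint.}
Take precision $p$ and $\emax=p$. Let $m=U/K+\eta$, which is an integer, and
put
\[
 X=\{mK\fmin\},\qquad Y=[a_0\fmin,\;(a_0+L-1)\fmin],\qquad Z=[2^{p-1},2^p].
\]
Each $a$ has $d=1+\log_2K$ bits, and $d<p\le(k+1)d\le d^{1+\varepsilon}$. So
the elements of $Y$ are subnormal and have $d\ge p^{1-\varepsilon}$ significant
bits. The elements of $Z$ are normal, and they are exactly the integers in that
range. The whole instance has polynomial length.

By~\eqref{eq:size}, the integers $m-1$, $m$ and $m+1$ have $p$ bits. So the
element of $X$ is normal, and its neighbours lie at distance $K\fmin$. The
reals that round to it in some mode of $S$ form an interval with ends $U\fmin$
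and $(U+\omega K)\fmin$. Thus $y=a\fmin$ extends to a solution exactly when an
element of $Z$ lies in a certain interval with ends $U/a$ and
$U/a+\omega K/a$. By~\eqref{eq:size}, this interval is contained in
$(2^{p-1},2^p)$. Its length is strictly between $1/2$ and $6/7$.
By~\eqref{eq:frac}, its closure contains no integer if $w(t)<\theta$, and its
interior contains one if $w(t)\ge\theta$. So the constraint is feasible exactly
when the score instance is a yes-instance.
\end{proof}

The last step shows that no $z$ outside $Z$ could give a solution. The
reduction therefore also works with $z$ left unconstrained.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Combine Lemma~\ref{lem:score} with Theorem~\ref{thm:encode}. An optimal
projection onto any one variable decides feasibility, since it is empty exactly
when there is no solution. A polynomial-time algorithm for it would thus place
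an NP-complete problem in RP.
\end{proof}

A proposed solution can be checked in polynomial time, so the second part of
Lemma~\ref{lem:score} gives the following.

\begin{theorem}\label{thm:det}
If \textup{(ZF)} holds, the problem of Theorem~\ref{thm:main}(c) is NP-complete
under deterministic many-one reductions.
\end{theorem}

\section{Discussion and Conclusion}\label{sec:concl}

The projections of~\cite{BBBCG} for division can be replaced by optimal ones at
polynomial cost. The same is true for multiplication as long as the operands
keep a fixed fraction of their digits. In view of the results on
addition~\cite{ASSS,GBC}, multiplication is the only basic operation for which
optimal filtering is hard, and its hardness comes from subnormal operands.

Our bounds describe growth with the precision. They do not say that any one
fixed format is difficult. The constants in Algorithm~\ref{alg:jump} are very
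large, and we have not implemented it. Its answers do not depend on the value
of $Q$, however, so smaller values can be tried without losing correctness.

The exact complexity of the general case remains open. Since our reduction is
polynomial, a filter running in time $\exp(p^{o(1)})\cdot\poly$ would give
randomized algorithms of time $\exp(n^{o(1)})$ for all of NP. Between this and
our exponent $2/3$ there is room for improvement. We have also proved hardness
only in radix~2.

\appendix
\section{Proofs of Results}\label{app}

The notation of each proof in this appendix is local to it.

\subsection{Proofs of Results in Section~\ref{sec:prop}}\label{app:weyl}

For $\lambda\in\Zset^k$, let $N(\lambda)$ count the integer tuples
$(n_1,\dots,n_{2s})\in[1,H]^{2s}$ with
\[
 n_1^j+\dots+n_s^j-n_{s+1}^j-\dots-n_{2s}^j=\lambda_j\qquad(1\le j\le k).
\]
Then $\sum_\lambda N(\lambda)=H^{2s}$, and $N(\lambda)\le N(0)$ by the
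Cauchy--Schwarz inequality. We use Hua's explicit form of Vinogradov's mean
value theorem (\cite{Hua}; see also~\cite[\S1]{Ste}). For integers $k\ge2$,
$l\ge1$, $s\ge k(k+1)/4+lk$ and $H\ge3$, it states that
\[
 N(0)\le(7s)^{4sl}(\log H)^{2l}\,
 H^{2s-\frac12k(k+1)+\frac12k(k+1)(1-1/k)^l}.
\]
Take $l=\lceil k\log(32k(k+1))\rceil$ and the least admissible $s$, so that
$s=O(k^2\log k)$. The last term of the exponent is then at most $1/64$. Also
$(\log H)^{2l}\le(2l)!\,64^{2l}H^{1/64}$. Hence
\begin{equation}\label{eq:vmvt}
 N(0)\le\exp\bigl(O(k^3\log^3k)\bigr)\,H^{2s-k(k+1)/2+1/32}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:vin}]
Write $e(\xi)=\exp(2\pi i\xi)$, and $\|\xi\|$ for the distance from $\xi$ to
$\Zset$. The Erd\H{o}s--Tur\'an inequality bounds the discrepancy of a finite
sequence modulo~$1$ by $O(1/M+\sum_{\nu\le M}|c_\nu|/\nu)$ for every integer
$M\ge1$, where $c_\nu$ is the mean of $e(\nu\xi)$ over the sequence. A sequence
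that leaves a gap has discrepancy bounded below by a positive constant. So for
some positive integer $\nu=O(1)$ and a constant $c>0$, the sum
\[
 \Sigma=\sum_{m,n\le H}e\Bigl(\sum_{j=1}^k\nu\gamma_jm^jn^j\Bigr)
\]
satisfies $|\Sigma|\ge cH^2$.

Put $T(\lambda)=|\sum_{m\le H}e(\sum_j\nu\gamma_j\lambda_jm^j)|$ and
$A_j=sH^j$. All sums over $\lambda$ below run over the box $|\lambda_j|<A_j$,
which contains the support of $N$. Two applications of H\"older's inequality
give
\begin{align*}
 |\Sigma|^{2s}&\le H^{2s-1}\sum_{m\le H}
 \Bigl|\sum_{n\le H}e\Bigl(\sum_j\nu\gamma_jm^jn^j\Bigr)\Bigr|^{2s}
 \le H^{2s-1}\sum_\lambda N(\lambda)T(\lambda),\\
 \Bigl(\sum_\lambda N(\lambda)T(\lambda)\Bigr)^{2s}
 &\le H^{2s(2s-1)}N(0)\sum_\lambda T(\lambda)^{2s}.
\end{align*}
Now $T(\lambda)^{2s}=\sum_\mu N(\mu)\,e(\sum_j\nu\gamma_j\lambda_j\mu_j)$.
Summing the geometric series in each $\lambda_j$, we get
\[
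 \sum_\lambda T(\lambda)^{2s}\le N(0)\prod_{j=1}^kW_j,\qquad
 W_j=\sum_{|\mu_j|<A_j}\min\Bigl\{2A_j,\frac1{2\|\nu\gamma_j\mu_j\|}\Bigr\}.
\]
As $\mu_j$ runs through $q_j$ consecutive integers, the points
$\nu\gamma_j\mu_j$ lie, modulo~$1$, within $1/q_j$ of distinct points of a
translate of $q_j^{-1}\Zset$. Such a block therefore contributes
$O(A_j+q_j\log(2q_j))$ to $W_j$. Since $q_j\le A_j$, there are $O(A_j/q_j)$
blocks, and $W_j=O(A_j^2q_j^{-1/2})$. Combining these estimates
with~\eqref{eq:vmvt} yields
\[
 c^{4s^2}\le H^{-4s}N(0)^2\prod_jW_j
 \le\exp\bigl(O(k^3\log^3k)\bigr)\,H^{1/16}\prod_jq_j^{-1/2}.
\]
As $s^2=O(k^4\log^2k)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inverse}]
Put $H=Q^4$, and let $g$ be a positive integer with $gH^2\le L$.
Lemma~\ref{lem:vin} applies to $P(gt)$ and gives some $\nu$. By Dirichlet's
approximation theorem, each $\nu\gamma_jg^j$ is within $1/(q_jH)$ of a reduced
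fraction with denominator $q_j\le H$. The lemma then gives
$\nu q_1\cdots q_k\le C_0\Gamma_kQ^{1/2}\le Q$. We conclude:
\begin{itemize}
\item[($*$)] if $gH^2\le L$, the numbers $\gamma_jg^j$, for $1\le j\le k$, are
within $1/H$ of fractions with a common denominator at most $Q$.
\end{itemize}
Let $r_j/q$ be the fractions obtained for $g=1$, and put
$\theta_j=\gamma_j-r_j/q$. We claim that $|\theta_j|g^j\le1/H$ for every power
of two $g$ with $gH^2\le L$. This is true for $g=1$.

Suppose it holds for $g$, and that $2gH^2\le L$. Then $\gamma_j(2g)^j$ is
within $2^k/H$ of $r_j(2g)^j/q$. By ($*$), it is also within $1/H$ of a
fraction with denominator at most $Q$. These two fractions differ by at most
$(2^k+1)/Q^4<Q^{-2}$, so they are equal. Hence $|\theta_j|(2g)^j\le1/H$, which
proves the claim.

The largest admissible power of two satisfies $L/(2Q^8)<g\le L$ and
$\sum_j|\theta_j|g^j\le k/H\le1$.
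\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:hard}}\label{app:score}

We use three classical results.
\begin{itemize}
\item \emph{Page's theorem}~\cite[Ch.~20]{Dav}. There is $c_1>0$ such that, for
each large $M$, some integer $W_0>1$ has the following property. If
$W\le\exp(\sqrt{\log M})$, $W_0\nmid W$ and $\gcd(b,W)=1$, then
$\psi(M;W,b)=M/\varphi(W)+O(M\exp(-c_1\sqrt{\log M}))$.
\item \emph{The large sieve}~\cite[Thm.~7.13]{IK}. If $\mathcal S$ is a set of
integers in $[1,N]$, then
$\sum_{f\le F}\sum^*_{\chi\bmod f}|\sum_{s\in\mathcal S}\chi(s)|^2
\le(N+F^2)|\mathcal S|$, where $\sum^*$ runs over primitive characters.
\item \emph{Least nonresidues}~\cite[Thm.~13.12]{MV}. Fix $\delta>0$. If $\chi$
is a nonprincipal character modulo $f$ and $L(s,\chi)\ne0$ for
$\operatorname{Re}s>1-\delta$, then $\chi(q)\notin\{0,1\}$ for some prime
$q\le(2\log f)^{A}$, where $A$ depends only on $\delta$.
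\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:score}, assuming \textup{(ZF)}]
Given positive integers $c\le m$ and $n_0$, it is NP-complete to decide whether
$n^2\equiv c\pmod m$ for some positive integer $n<n_0$~\cite{MA}. Let $L$ be
the number of integers $t\ge0$ with $c+mt<n_0^2$; we may assume $L\ge1$. The
question is whether one of these numbers $N=c+mt$ is a perfect square.

If $N$ is not a square, the Kronecker symbol $(4N/\cdot)$ is a nonprincipal
real character modulo $4N$. By (ZF), $N$ is then a nonresidue modulo some prime
$q\le(2\log(4n_0^2))^A$. Let $\mathcal P$ consist of all primes up to this
bound. Put $w_q(t)=0$ if $c+mt$ is a nonresidue modulo $q$, and $w_q(t)=1$
otherwise. Then $w(t)\ge|\mathcal P|$ exactly when $c+mt$ is a square.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}, unconditional part]
We reduce from exact cover by 3-sets~\cite{GJ}. Given a set $E$ of $3v$
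elements and a family $\mathcal T$ of triples in $E$, the question is whether
at most $v$ of the triples cover $E$. Let $n$ be the maximum of $|E|$,
$|\mathcal T|$ and a large constant. Put
\[
 g=n^3,\qquad h=2g|E|,\qquad \Lambda=v+2h\le5n^4 .
\]

\emph{Small primes.}
Cut $[n^{36},2n^{36}]$ into $2\Lambda$ equal parts. By the prime number theorem
for the progression $1\bmod4$, some part contains $\Omega(n^{32}/\log n)$
primes congruent to $1$ modulo~$4$. Let $z$ be the least of them. Since
$(1+1/(2\Lambda))^\Lambda<2$, a product of $i\le\Lambda$ of these primes, with
repetitions allowed, lies in $[z^i,2z^i)$.

From these primes select disjoint sets: blocks $R_1,\dots,R_h$ of
$\lceil z^{3/4}\rceil$ primes each, and two sets of $|\mathcal T|$ primes each.
This needs only $O(n^{31})$ primes. Choose one of the last two sets at random,
and index it as $(q_T)_{T\in\mathcal T}$. Put $W=\prod_Tq_T$ and $M=z^g$.

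\emph{Large primes.}
For each $e\in E$, fix a reduced class modulo $W$ that is a nonresidue modulo
$q_T$ exactly when $e\in T$. Let $\mathcal L_e$ be the set of primes in
$(2z,M]$ that lie in this class. By quadratic reciprocity, every
$\ell\in\mathcal L_e$ satisfies
\begin{equation}\label{eq:symbols}
 \Bigl(\frac{q_T}{\ell}\Bigr)=-1\iff e\in T .
\end{equation}
Draw $\lceil n\log M\rceil$ random members of the class in $[1,M]$, and let
$\ell_e$ be the first that belongs to $\mathcal L_e$, using a deterministic
primality test. If this fails for some $e$, or if two of the $\ell_e$ coincide,
output a fixed no-instance.

\emph{The instance.}
Let $m=\prod_e\ell_e$. Choose $c\in[1,m)$ uniformly among the integers that are
nonresidues modulo every $\ell_e$. (All uniform choices use rejection sampling,
and its exponentially unlikely failure also yields a no-instance.) Let $L$ be
the number of integers $t\ge0$ with $c+mt<2z^\Lambda$. Put
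\begin{align*}
 w_{q_T}(t)&=\Lambda &&\text{if }q_T\mid c+mt,\\
 w_q(t)&=2\Lambda+1 &&\text{if $q$ lies in a block and }q^2\mid c+mt,
\end{align*}
and let all other table entries be $0$. Put $\theta=\Lambda^2+h$. The
construction takes polynomial time.

\emph{Soundness.}
Suppose $w(t)\ge\theta$ with $0\le t<L$, and put $N=c+mt$. Let $D$ be the
product of the $i$ primes $q_T$ that divide $N$. Let $s$ be the product of the
$j$ block primes whose squares divide $N$. Since
$z^{i+2j}\le N<2z^\Lambda$, we have $i+2j\le\Lambda$. The score is
$\Lambda(i+2j)+j$, so it can reach $\theta$ only if $i+2j=\Lambda$ and
$j\ge h$. Hence $i\le v$. Also $N/(Ds^2)<2$, so $N=Ds^2$. For every $e$ it
follows that $(D/\ell_e)=(c/\ell_e)=-1$. By~\eqref{eq:symbols}, the $i$ triples
$T$ with $q_T\mid D$ cover~$E$.

\emph{Completeness.}
The two possible values of $W$ are coprime. So $W_0\nmid W$ with probability at
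least $1/2$; assume this happens. We have
$\log W=O(n\log n)=o(\sqrt{\log M})$, so Page's theorem gives
$|\mathcal L_e|=\Omega(M/(W\log M))$, and in particular
$|\mathcal L_e|\ge M^{3/4}$. The sampling therefore succeeds with probability
$1-o(1)$. Given success, the $\ell_e$ are independent and uniform in their
sets, and they are distinct with probability $1-o(1)$.

For $1\le u\le|E|$, let $\mathcal S_u$ be the set of products of one prime from
each of $R_1,\dots,R_{2gu}$. Then $\mathcal S_u\subseteq[1,2M^{2u}]$ and
$|\mathcal S_u|\ge M^{3u/2}$. Write $\mu_u(\chi)$ for the mean of $\chi$ on
$\mathcal S_u$. The large sieve gives
\begin{equation}\label{eq:ls}
 \sum_{f\le M^u}\ \sideset{}{^*}\sum_{\chi\bmod f}|\mu_u(\chi)|^2\le3M^{u/2}.
\end{equation}
Put $\mathcal S=\mathcal S_{|E|}$. Let $\Phi$ be the sum of
$|\mu_{|E|}(\chi)|^2$ over the nonprincipal characters modulo $m$, with
$\Phi=0$ if the $\ell_e$ are not distinct.

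Each such $\chi$ is induced by a primitive character $\chi^*$ whose modulus is
a product of $u\ge1$ of the $\ell_e$. The block primes are coprime to $m$, and
the mean factors over the blocks, so $|\mu_{|E|}(\chi)|\le|\mu_u(\chi^*)|$. For
a fixed set of $u$ indices, the product of the corresponding $\ell_e$ equals a
given $f$ with probability at most $u!\,M^{-3u/4}$. By~\eqref{eq:ls}, the
expectation of $\Phi$ is at most
\[
 \sum_{u\ge1}\binom{|E|}{u}\,u!\,M^{-3u/4}\cdot3M^{u/2}
 \le3\sum_{u\ge1}(nM^{-1/4})^u=o(1).
\]
So $\Phi\le1$ with probability $1-o(1)$. By orthogonality, two independent
uniform elements of $\mathcal S$ are then congruent modulo $m$ with probability
$(1+\Phi)/\varphi(m)\le2/\varphi(m)$. By the Cauchy--Schwarz inequality,
$\mathcal S$ meets at least half of the unit classes modulo $m$. Squaring is a
homomorphism, so the squares of the elements of $\mathcal S$ represent at least
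half of the square units.

Now suppose that an exact cover exists, and let $D$ be the product of its $v$
primes $q_T$. By~\eqref{eq:symbols}, $D$ is a nonresidue modulo every $\ell_e$.
So $cD^{-1}$ is a uniform square unit modulo $m$. With probability at least
$1/2$, some $s\in\mathcal S$ satisfies $Ds^2\equiv c\pmod m$. As
$1\le Ds^2<2z^\Lambda$, we have $Ds^2=c+mt$ with $0\le t<L$, and
\[
 w(t)=\Lambda v+(2\Lambda+1)h=\theta .
\]
The output is thus a yes-instance with probability at least
$1/4-o(1)\ge1/5$.
\end{proof}

\end{document}
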